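# Sharp limits on the patient-level reading of long-term quantile treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogates allow long-term quantile treatment effects to be recovered from a short trial and an external cohort. The resulting curve is often read as the effect on patients who would otherwise lie at a given quantile. We determine how far surrogates can support this reading.

Our target is the mean effect on the fraction $\varepsilon$ of patients ranked nearest the $\tau$-quantile of the untreated outcome. We allow $K$ surrogate visits and assume sequential principal ignorability. We obtain explicit sharp bounds when the treated outcome has additive innovations.

We then solve the Gaussian models that are compatible with rank invariance. For fixed $K\ge1$ and $\varepsilon\to0$, the best $K$ surrogates leave an interval whose length is of exact order $\sqrt{\log_{K+1}(1/\varepsilon)}$, where $\log_m$ is the $m$-fold iterated logarithm. With unlimited visits, the shortest length tends to an explicit positive floor. To come within a fixed distance of that floor, $\log^*(1/\varepsilon)+O(1)$ visits are necessary and sufficient. For the corresponding Gaussian copula model under continuous monitoring, we also bound the whole conditional distribution sharply.

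## 1 Introduction

Clinical trials often end before the outcome that matters most can be measured. Registries record that outcome but lack randomization. When both sources record a short-term surrogate, they can be combined to identify long-term average effects (Athey et al., 2025; Kallus and Mao, 2025).

Liu, Zhou, Wu and Guo (2026), henceforth LZWG, extend this approach to the quantile treatment effect (QTE) $\Delta_\tau$. Related results are given by Wang (2026) and by Liu, Liu, Sasaki and Zhang (2026). These papers identify the two marginal outcome distributions. The clinical question, however, is usually which patients benefit.

The IgA nephropathy analysis of LZWG shows the distinction. Their estimated curve is most favorable at high quantiles, and they take this to suggest that patients facing the worst decline gain the most. They also propose longitudinal surrogates as a future direction. This raises a question: can enough surrogates turn identification of $\Delta_\tau$ into information about the effect on patients at the $\tau$-quantile?

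The two quantities agree under rank invariance, but marginal distributions do not determine individual effects (Heckman et al., 1997; Fan and Park, 2010). The closest result to ours is that of Kaji and Cao (2023), who derive from the marginals the sharp bounds for subgroups defined by the untreated rank. Such bounds can be tightened with baseline covariates (Ji et al., 2023) or monotonicity restrictions (Frandsen and Lefgren, 2021; Côté and Wang, 2026). Dawid et al. (2024) ask how much chains of binary mediators reveal about probabilities of causation.

The couplings we study are those of bicausal optimal transport (Rüschendorf, 1985; Backhoff et al., 2017). Cheridito and Eckstein (2025) connect them to causal models, and Gunasingam and Wong (2025) solve the Gaussian problem for quadratic cost. To our knowledge, the bounds for a narrow band of ranks, and their dependence on the number of visits, are new.

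Our contribution has four parts, all under a sequential form of principal ignorability.

1. When the treated outcome has additive innovations, the sharp bounds split into one explicit term per visit.
2. In Gaussian models compatible with rank invariance, each optimally chosen visit improves the bounds by exactly one logarithm. Their length falls from order $\sqrt{\log(1/\varepsilon)}$ without surrogates to $\sqrt{\log\log(1/\varepsilon)}$ with one, and so on.
3. In the same models, the shortest attainable length has a finite, positive limit as $\varepsilon\to0$. Approaching it takes $\log^*(1/\varepsilon)+O(1)$ visits.
4. For the Gaussian copula version, which allows general QTE curves, continuous monitoring gives a closed-form sharp replacement for the Fréchet bound.

The lower bounds hold at every sample size. They remain valid under the assumptions of LZWG alone, since dropping principal ignorability only enlarges the identified set.

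Section 2 gives the setup and Section 3 the sharp bounds. Section 4 contains the main results. Section 5 applies them to the simulation design of LZWG, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Let $T\in\{0,1\}$ be the treatment, $X$ the baseline covariates and $Y(t)$ the potential long-term outcomes. The potential surrogates are $S(t)=(S_1(t),\dots,S_K(t))$, where the random vector $S_j(t)$ is recorded at visit $j$. We write $S_{K+1}(t)=Y(t)$. Trial patients have $G=1$ and external patients have $G=0$. We observe $(G,T,X,S,(1-G)Y)$, where $S=S(T)$ and $Y=Y(T)$.

**Assumption 2.1 (Data integration).** For $t=0,1$,
$$T\perp (Y(t),S(t))\mid X,G=1,\qquad G\perp Y(t)\mid S(t),X,T.$$
The probabilities $\Pr(T=1\mid S,X,G=0)$, $\Pr(T=1\mid X,G=1)$ and $\Pr(G=1\mid S,X,T)$ are bounded away from 0 and 1.

These are Assumptions 2.1–2.3 of LZWG. From now on, probabilities refer to the trial population. We assume that both outcomes are integrable and that $Y(0)$ has a continuous distribution function $F_0$. Let $q^t_\tau$ be the $\tau$-quantile of $Y(t)$, so that $\Delta_\tau=q^1_\tau-q^0_\tau$.

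Fix $\tau\in(0,1)$. For $0<\varepsilon\le\min(\tau,1-\tau)$, the parameter of interest is
$$\theta_\varepsilon=\mathbb E[Y(1)-Y(0)\mid B],\qquad B=\{|F_0(Y(0))-\tau|\le\varepsilon/2\}.$$
Under rank invariance, $\theta_\varepsilon$ is the average of the QTE curve over this band.

Let $\mathcal H^t_j=\sigma(X,S_1(t),\dots,S_j(t))$ and $\mathcal H_j=\mathcal H^0_j\vee\mathcal H^1_j$.

**Assumption 2.2 (Sequential principal ignorability).** For $t=0,1$ and $1\le j\le K+1$,
$$S_j(t)\perp\mathcal H^{1-t}_{j-1}\mid\mathcal H^t_{j-1}.$$

For $K=1$ this says that $Y(t)\perp S(1-t)\mid S(t),X$, a form of principal ignorability (Ding and Lu, 2017). It holds in every structural equation model whose errors are independent across visits and independent of $X$.

Let $P_t$ be the law of $(X,S(t),Y(t))$. Call a coupling of $P_0$ and $P_1$ *admissible* if it has a common $X$ and satisfies Assumption 2.2. Let $\Theta_\varepsilon$ be the set of values of $\theta_\varepsilon$ over admissible couplings.

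**Proposition 2.1.** *Under Assumption 2.1, $P_0$ and $P_1$ are identified. Every admissible coupling is compatible with Assumption 2.1 and the observed-data law. Hence, at all sample sizes, every estimator satisfies*
$$\sup\mathbb E|\hat\theta-\theta_\varepsilon|\ge\tfrac12\operatorname{diam}\Theta_\varepsilon,$$
*where the supremum is over admissible couplings.*

Without Assumption 2.2, any coupling of $Y(0)$ and $Y(1)$ given $X$ is possible, since $S(t)$ can be drawn afterwards given $(X,Y(t))$. The identified set is then the one for $K=0$.

## 3 Sharp bounds

**Assumption 3.1 (Additive innovations under treatment).** $Y(1)=\mu(X)+\sum_{j=1}^{K+1}\xi_j$, where $\xi_j$ is integrable and $\mathcal H^1_j$-measurable. Its conditional law given $\mathcal H^1_{j-1}$ has mean zero and depends only on $X$.

This assumption leaves the control arm unrestricted. It is automatic for $K=0$, and it holds in all the simulation designs of LZWG.

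Let $Q_j(\cdot\mid X)$ be the conditional quantile function of $\xi_j$. Define the band probabilities
$$p_j=\Pr(B\mid\mathcal H^0_j),$$
and let $\Pi_j$ be the conditional quantile function of $p_j$ given $\mathcal H^0_{j-1}$. All of these are identified.

**Theorem 3.1 (Sharp bounds).** *Under Assumptions 2.1, 2.2 and 3.1, $\Theta_\varepsilon$ is a closed interval with upper endpoint*
$$\mathbb E[\mu(X)-Y(0)\mid B]+\frac1\varepsilon\sum_{j=1}^{K+1}\mathbb E\int_0^1Q_j(v\mid X)\,\Pi_j(v)\,dv.$$
*The lower endpoint is obtained by replacing $Q_j(v\mid X)$ with $Q_j(1-v\mid X)$.*

For $K=0$ without covariates, this is the bound of Kaji and Cao (2023). In general, the upper extremal coupling assigns a large treated innovation whenever the untreated course moves toward the band. Surrogates help because early innovations must be assigned before band membership is known.

**Corollary 3.1.** *In Theorem 3.1, suppose that the density of $Y(0)$ given $(X,S(0))$ is uniformly bounded, and that its marginal density is bounded away from zero near $q^0_\tau$. Suppose also that $\xi_{K+1}$ is independent of $X$, with quantile function $Q$. Then there is a constant $C$ such that, for small $\varepsilon$,*
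$$\operatorname{diam}\Theta_\varepsilon\ge\frac1{C\varepsilon}\int_0^{C\varepsilon}\{Q(1-v)-Q(v)\}\,dv.$$

The first condition is (A3) of LZWG. Under these conditions, a fixed set of surrogates with unbounded residual noise gives diverging bounds as the band narrows. We next ask what the best surrogates can achieve.

## 4 Limits of longitudinal surrogates

### 4.1 The Gaussian model

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Let $N$ be a standard normal variable and put $z=\Phi^{-1}(\tau)$.

**Assumption 4.1 (Gaussian prognosis).** For $t=0,1$, $Y(t)=h_t(Z(t))$, where $h_t$ is continuous and strictly increasing, and
$$Z(t)=A+\sum_{j=1}^{K+1}\xi_j(t).$$
Here $A=A(X)\sim\mathcal N(0,1-r_0)$ with $r_0\in(0,1]$. Each $\xi_j(t)$ is $\mathcal H^t_j$-measurable, independent of $\mathcal H^t_{j-1}$, and distributed as $\mathcal N(0,s_j^2)$, where
$$s_j^2=r_{j-1}-r_j,\qquad r_0\ge r_1\ge\dots\ge r_K\ge r_{K+1}=0.$$

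Thus $r_j$ is the fraction of variance still unexplained after visit $j$. We call $(r_1,\dots,r_K)$ the *schedule*.

Assumption 4.1 covers every jointly normal pair $P_0,P_1$ with nondegenerate outcomes for which rank invariance is admissible. Indeed, if $Z(0)=Z(1)$ under an admissible coupling, then (A.1) below gives $\mathbb E[Z(0)\mid\mathcal H^0_j]=\mathbb E[Z(1)\mid\mathcal H^1_j]$ for every $j$. The arms therefore share $A$ and the schedule. Conversely, setting $\xi_j(0)=\xi_j(1)$ gives rank invariance.

Apply Theorem 3.1 with $Z(1)$ in place of $Y(1)$. The sharp bounds on $\mathbb E[Z(1)\mid B]$ are $\mathbb E[A\mid B]\pm w$, where
$$w=\sum_{j=1}^{K+1}s_jc_j,\qquad c_j=\frac1\varepsilon\,\mathbb E\int_0^1\Phi^{-1}(v)\Pi_j(v)\,dv\ge0.\tag{1}$$
If $Y(1)$ is normal with standard deviation $\sigma_1$, then $\Theta_\varepsilon$ has half-width $\sigma_1w$. For other margins, $w$ is the half-width on the normal-score scale.

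**Lemma 4.1 (Contribution of one visit).** *Let Assumption 4.1 hold, and put $R_j=r_j+\varepsilon^2$. There is a constant $C$, depending only on $\tau$, such that whenever $s_j>0$,*
$$\left|c_j-\sqrt{\log(R_{j-1}/R_j)}\right|\le C.$$

For a fixed schedule with $r_K>0$, this gives $w=\sqrt{2r_K\log(1/\varepsilon)}+O(1)$. Matching the schedule to the band does much better.

### 4.2 A fixed number of visits

Let $w_K(\varepsilon)$ be the infimum of $w$ over all schedules with $K$ visits, with $r_0$ held fixed. The dimensions of the surrogates are unrestricted.

**Theorem 4.1 (One logarithm per visit).** *Under Assumptions 2.1, 2.2 and 4.1, as $\varepsilon\to0$,*
$$w_0(\varepsilon)=\sqrt{2r_0\log(1/\varepsilon)}+O(1),$$
*and for every fixed $K\ge1$,*
$$w_K(\varepsilon)=\sqrt{r_0\log_{K+1}(1/\varepsilon)}+O(1).$$
*The implied constants depend only on $\tau$, $r_0$ and $K$. The schedule $r_j=1/\log_{K+1-j}(1/\varepsilon)$, $1\le j\le K$, attains this rate.*

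In this model, therefore, no fixed number of visits keeps the bounds finite as the band shrinks to a single quantile. A more predictive surrogate is also not always better. A single perfect surrogate, with $r_1=0$, gives the same bounds as no surrogate.

### 4.3 Arbitrarily many visits

Let $\log^*x$ be the number of logarithms needed to bring $x$ to at most 1. Define
$$w_\infty=\int_0^{r_0}\mathbb E\left|z+\sqrt{\frac{1-r}{r}}\,N\right|dr\in(0,\infty).$$

**Theorem 4.2 (The floor and the number of visits needed to approach it).** *Under Assumptions 2.1, 2.2 and 4.1, the following hold.*

1. $\displaystyle\lim_{\varepsilon\to0}\ \inf_K w_K(\varepsilon)=w_\infty$.
2. *For each fixed $\omega>w_\infty$, as $\varepsilon\to0$,*
$$\min\{K:w_K(\varepsilon)\le\omega\}=\log^*(1/\varepsilon)+O(1).$$
*The implied constant depends only on $\tau$, $r_0$ and $\omega$.*
3. *If $r_0=1$, then $w_\infty=|z|+\min(\tau,1-\tau)/\varphi(z)$. If $\tau=1/2$, then*
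$$w_\infty=\sqrt{2/\pi}\left\{\arcsin\sqrt{r_0}+\sqrt{r_0(1-r_0)}\right\}.$$

Longitudinal surrogates can thus bound the effect at a single quantile, which the marginals and baseline covariates cannot do in this model. They cannot identify it.

The integrand in $w_\infty$ is the mean absolute drift of a Brownian bridge. Its integrability is familiar from the theory of enlargement of filtrations (Jeulin and Yor, 1979).

### 4.4 Continuous monitoring and general margins

By *continuous monitoring* we mean the following analogue of Assumptions 2.2 and 4.1. There are processes $Z_s(t)$, $0\le s\le r_0$, with $Z(t)=Z_{r_0}(t)$. For each $t$, $Z_s(t)-A$ is a standard Brownian motion with respect to one common filtration, in which $X$ is known at time zero. The dependence between the two motions is otherwise arbitrary.

Write $B=\{z_-\le Z(0)\le z_+\}$ and $\ell=z_+-z_-$.

**Theorem 4.3 (Sharp distributional bound).** *Under continuous monitoring, for every $x\ge z_-$,*
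$$\Pr\{Z(1)>x,\,B\}\le\mathbb E\min\big\{\Pr(B\mid X),\ \Pr(x<Z(1)\le x+\ell\mid X)\big\}.\tag{2}$$
*A single coupling attains equality for all $x\ge z_-$. For every finite schedule in Assumption 4.1, there is also an admissible coupling that attains these equalities.*

The usual Fréchet bound contains $\Pr(Z(1)>x\mid X)$. Continuous monitoring replaces this half-line by its first $\ell$ units, and no finite schedule does better.

The extremal coupling makes $Y(1)$ given $B$ stochastically largest, so it maximizes $\theta_\varepsilon$ for every $h_1$. Changing the signs of both processes gives the minimum. The coupling is the classical Lévy transform of Brownian motion, and its sign rule resembles the bang-bang control of Beneš (1974).

## 5 Illustration

In the Gaussian simulation design of LZWG, the trial outcome is
$$Y(t)=2t+5(X_1+X_2)+\varepsilon_S+\varepsilon_Y,$$
where the four random variables are independent standard normals within each arm. Hence $\Delta_\tau=2$ for all $\tau$, $\sigma_1^2=52$ and $r_0=1/26$. At the median, $\Theta_\varepsilon$ is centered at 2, and
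$$\sigma_1w_\infty=\sqrt{104/\pi}\,\{\arctan(1/5)+5/26\}\approx2.242.$$
For all sufficiently small $\varepsilon$, it follows that $\Theta_\varepsilon\supset[-0.24,\,4.24]$ for every collection of surrogates satisfying Assumption 4.1. The sign of the effect on median patients is not identified, although baseline covariates explain 96% of the variance. With the $t(\kappa)$ errors and the single surrogate of LZWG, Corollary 3.1 gives a length of at least a constant times $\varepsilon^{-1/\kappa}$.

Next, take $r_0=1$, a normal treated outcome and $\tau\ge1/2$. Let $J_1$ be the density of $Y(1)$ at $q^1_\tau$, as in the influence function of LZWG. The narrowest attainable bounds tend to
$$\left[\Delta_\tau-2\sigma_1z-\frac{1-\tau}{J_1},\ \ \Delta_\tau+\frac{1-\tau}{J_1}\right].$$
When smaller outcomes are better, the QTE then overstates the protection at rank $\tau$ by at most $(1-\tau)/J_1$, and this amount is sharp.

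Finally, take $r_0=1$ and general margins. By (2), the largest share of median patients who can fall in the top treated decile under continuous monitoring tends to $\varphi(\Phi^{-1}(0.9))/\varphi(0)\approx0.44$. Without surrogates it is 1.

## 6 Conclusion

Under sequential principal ignorability, surrogates carry information about who benefits, beyond identifying the QTE curve. In Gaussian models compatible with rank invariance, each well-chosen visit gains one logarithm. About $\log^*(1/\varepsilon)$ visits achieve nearly all that is possible, and an explicit ambiguity remains.

These results concern identification, and we have not studied estimation of the bounds. The iterated-logarithm law is proved only for Gaussian innovations. Corollary 3.1 shows that heavier tails can give polynomially wider bounds.

## Appendix: Proofs

We use Itô's formula, Tanaka's formula and Lévy's characterization of Brownian motion in their standard forms (Revuz and Yor, 1999, Chapters IV and VI). We also use the Hoeffding–Fréchet inequality. If $\xi$ is integrable and $p$ is bounded, with quantile functions $Q$ and $\Pi$, then
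$$\int_0^1Q(1-v)\Pi(v)\,dv\le\mathbb E[\xi p]\le\int_0^1Q(v)\Pi(v)\,dv.$$
The countermonotone and comonotone couplings attain the two sides.

### A.1 Proof of Proposition 2.1

By Assumption 2.1, $P_t$ is composed of the observed laws of
$$X\mid G=1,\qquad S\mid X,T=t,G=1,\qquad Y\mid S,X,T=t,G=0.$$

Start from any full-data law satisfying Assumption 2.1. In the trial population, replace the joint law of the potential variables by a given admissible coupling. Draw $T$ independently of them given $X$, with the original propensity score. Leave the external population unchanged.

For each $t$, the law of $(G,T,X,S(t),Y(t))$ is unchanged. Hence Assumption 2.1 still holds and the observed-data law is the same. The risk bound follows from $|\hat\theta-\theta|+|\hat\theta-\theta'|\ge|\theta-\theta'|$. ∎

### A.2 Proofs of Theorem 3.1 and Corollary 3.1

For any integrable function $f$ of $(X,S(t),Y(t))$, every admissible coupling satisfies
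$$\mathbb E[f\mid\mathcal H_j]=\mathbb E[f\mid\mathcal H^t_j].\tag{A.1}$$
This is trivial for $j=K+1$. It passes from $j$ to $j-1$ by Assumption 2.2, because the right side is a function of $S_j(t)$ and the earlier history of arm $t$.

By (A.1), $\mathbb E[\xi_j1_B]=\mathbb E[\xi_jp_j]$. Therefore
$$\theta_\varepsilon=\mathbb E[\mu(X)-Y(0)\mid B]+\varepsilon^{-1}\sum_j\mathbb E[\xi_jp_j].$$
Given $\mathcal H_{j-1}$, the variables $\xi_j$ and $p_j$ have quantile functions $Q_j(\cdot\mid X)$ and $\Pi_j$. The conditional Hoeffding–Fréchet inequality gives both bounds. Each conditional bound is $\mathcal H^0_{j-1}$-measurable, so its expectation does not depend on the coupling.

To attain the upper bound, draw $X$ and proceed recursively. At step $j$, take a fresh uniform $V$ and set $\xi_j=Q_j(V\mid X)$ and $p_j=\Pi_j(V)$. Draw $S_j(1)$ from its $P_1$-conditional law given its own history and $\xi_j$. Draw $S_j(0)$ from its $P_0$-conditional law given its own history and $p_j$.

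Given both histories, each $S_j(t)$ then has its prescribed law given its own history, so the coupling is admissible. Using $Q_j(1-V\mid X)$ attains the lower bound. A mixture of these two couplings has the same one-arm transition laws and is also admissible. This gives all intermediate values. ∎

For the corollary, the density conditions imply $p_K\le C\varepsilon$. Every step contributes a nonnegative amount to the diameter. Since $p_{K+1}=1_B$, the last step contributes
$$\varepsilon^{-1}\,\mathbb E\int_0^{p_K}\{Q(1-v)-Q(v)\}\,dv.$$
The integrand is nonincreasing, so its average over $[0,p_K]$ is at least its average over $[0,C\varepsilon]$. The claim follows from $\mathbb Ep_K=\varepsilon$. ∎

### A.3 Proof of Lemma 4.1

Constants $c,C>0$ depend only on $\tau$. We have $|z_\pm|\le C$ and $c\varepsilon\le\ell\le C\varepsilon$. Put
$$\bar z=\frac{z_-+z_+}{2},\qquad Z=Z(0),\qquad M_j=A+\sum_{i\le j}\xi_i(0),\qquad N_j(t)=\frac{\xi_j(t)}{s_j},$$
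and
$$\Gamma(r,x)=\Pr(|x+\sqrt r\,N|\le\ell/2).$$
The function $\Gamma(r,\cdot)$ is even and nonincreasing on $[0,\infty)$, and $p_j=\Gamma(r_j,M_j-\bar z)$. Joint normality gives
$$Z-M_j\mid Z=y\ \sim\ \mathcal N\big(r_jy,\ r_j(1-r_j)\big),\qquad \mathbb E[(Z-M_j)^2\mid B]\le Cr_j.\tag{A.2}$$

*Upper bound.* We first show that
$$\left|\mathbb E[\log p_j\mid B]-\log\big(\varepsilon/\sqrt{R_j}\big)\right|\le C.\tag{A.3}$$
If $r_j=0$, both terms vanish. Otherwise, $p_j\le\min(1,\ell/\sqrt{r_j})\le C\varepsilon/\sqrt{R_j}$.

On $B$, the band contains an interval of length $\min(\ell/2,\sqrt{r_j})$ with $Z$ as an endpoint. Every point of this interval lies within $|Z-M_j|+\sqrt{r_j}$ of $M_j$. Integrating the $\mathcal N(M_j,r_j)$ density over it gives
$$p_j\ge c\,\frac{\varepsilon}{\sqrt{R_j}}\exp\{-(Z-M_j)^2/r_j\}.$$
Together with (A.2), this proves (A.3).

Under the maximizing coupling, $c_j=\mathbb E[N_j(1)\mid B]$. Also, $\Pr(B\mid\mathcal H_j)=p_j$, and $N_j(1)$ is independent of $\mathcal H_{j-1}$. Thus, for $\lambda>0$,
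$$\mathbb E\Big[e^{\lambda N_j(1)}\frac{p_{j-1}}{p_j}\,\Big|\,B\Big]\le\varepsilon^{-1}\mathbb E\big[e^{\lambda N_j(1)}p_{j-1}\big]=e^{\lambda^2/2}.$$
Apply Jensen's inequality, optimize over $\lambda$, and use (A.3). This gives
$$c_j^2\le2\,\mathbb E[\log(p_j/p_{j-1})\mid B]\le\log(R_{j-1}/R_j)+C.$$

*Lower bound.* Let $V$ be the conditional distribution function of $|M_j-\bar z|$ given $\mathcal H^0_{j-1}$, evaluated at $|M_j-\bar z|$. Conditionally, $V$ is uniform and $p_j$ is nonincreasing in $V$. Hence
$$c_j=\varepsilon^{-1}\mathbb E[\Phi^{-1}(1-V)\,p_j]=\mathbb E[\Phi^{-1}(1-V)\mid B].$$
The conditional density of $M_j$ is at most $1/(s_j\sqrt{2\pi})$, so $V\le|M_j-\bar z|/s_j$. By (A.2),
$$\mathbb E[V\mid B]\le C\sqrt{R_j}/s_j.$$

The negative part of $\Phi^{-1}(1-V)$ is nondecreasing in $V$, so its conditional covariance with $p_j$ is nonpositive. Its mean given $B$ is therefore at most $\mathbb E|N|\le1$.

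The positive part is $\psi(V)$, where $\psi(v)=\Phi^{-1}(1-v)$ for $v\le1/2$ and $\psi(v)=0$ otherwise. This function is convex and nonincreasing on $(0,\infty)$. Since $1-\Phi(x)\ge\varphi(x+1)$ for $x\ge0$, it satisfies $\psi(v)\ge\sqrt{2\log_+(1/v)}-C$, where $\log_+=\max(\log,0)$. By Jensen's inequality,
$$c_j\ge\psi\big(C\sqrt{R_j}/s_j\big)-1\ge\sqrt{\log(1+s_j^2/R_j)}-C.$$
Finally, $1+s_j^2/R_j=R_{j-1}/R_j$. ∎

### A.4 Proof of Theorem 4.1

The case $K=0$ is immediate from Lemma 4.1. Let $K\ge1$ and $\lambda=\log_{K+1}(1/\varepsilon)$.

*Upper bound.* The stated schedule is valid for small $\varepsilon$. For $j\le K$ we have $R_{j-1}/R_j\le1/r_j$. The first term of (1) is therefore at most $\sqrt{r_0\lambda}+C$.

For $2\le j\le K$, we have $\log(1/r_j)=1/r_{j-1}$. At the last step, $\log(R_K/R_{K+1})\le2\log(1/\varepsilon)=2/r_K$. Since $s_j^2\le r_{j-1}$, each of the remaining $K$ terms is bounded by a constant.

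*Lower bound.* Consider a schedule of any length $K$ with $w\le\omega$. Then $s_jc_j\le\omega$ for every $j$.

If $R_j\le R_{j-1}/2$, then $s_j^2\ge R_{j-1}/2$, and Lemma 4.1 gives
$$\log(R_{j-1}/R_j)\le4\omega^2/R_{j-1}+C.$$
If $R_j>R_{j-1}/2$, the same inequality is trivial. Using $\log x\le x$ and $R_{j-1}\le2$, we obtain
$$\log(1/R_j)\le b/R_{j-1},\qquad b=4\omega^2+C',$$
where $C'\ge5$ depends only on $\tau$.

Put $y_j=2b/R_j$, so that $y_j\ge b$. Since $\log(2b)\le b/2$,
$$\log y_j\le\log(2b)+y_{j-1}/2\le y_{j-1}.$$
Also $y_{K+1}\ge1/\varepsilon$. Writing $\exp_m$ for the $m$-fold exponential, we conclude that
$$1/\varepsilon\le\exp_K(2b/R_1)\le\exp_{K+1}(2b/r_0).\tag{A.4}$$

Now fix $K$ and take $\omega=\sqrt{r_0\lambda}$. Schedules with $w>\omega$ already satisfy the claimed lower bound. For the others, $b=O(\lambda)$, and (A.4) gives $R_1=O(\lambda e^{-\lambda})$. Hence
$$w\ge s_1c_1\ge\big(\sqrt{r_0}-\sqrt{R_1}\big)\Big(\sqrt{\lambda-\log\lambda-O(1)}-C\Big)=\sqrt{r_0\lambda}-O(1).\qquad∎$$

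### A.5 Proof of Theorem 4.2

*A coupling admissible for every schedule.* Let $W$ be a Brownian motion independent of $X$. With $\operatorname{sgn}(0)=-1$, define
$$Z_s(0)=A+W_s,\qquad U_s=Z_s(0)-\bar z,\qquad Z_s(1)=A-\int_0^s\operatorname{sgn}(U_u)\,dW_u.\tag{A.5}$$
By Lévy's characterization, both processes $Z_s(t)-A$ are Brownian motions in the filtration generated by $X$ and $W$.

Given a schedule, let $\xi_j(t)$ be the increment of $Z_s(t)$ over $[r_0-r_{j-1},\,r_0-r_j]$. Using fresh randomness, draw $S_j(t)$ from its $P_t$-conditional law given its own history and $\xi_j(t)$. Each $\xi_j(t)$ is $\mathcal N(0,s_j^2)$ and independent of the joint history before visit $j$. The coupling is therefore admissible.

*The floor.* Since $\partial_r\Gamma=\frac12\partial_x^2\Gamma$, Itô's formula gives
$$1_B=\Gamma(r_0,U_0)+\int_0^{r_0}\partial_x\Gamma(r_0-s,U_s)\,dW_s.$$
Moreover, $-\operatorname{sgn}(x)\,\partial_x\Gamma(r,x)=|\partial_x\Gamma(r,x)|$. By the Itô isometry, every schedule satisfies
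$$w\ge\mathbb E[Z(1)-A\mid B]=\int_0^{r_0}g_\varepsilon(r)\,dr,$$
where
$$g_\varepsilon(r)=\varepsilon^{-1}\mathbb E|\partial_x\Gamma(r,M-\bar z)|,\qquad M\sim\mathcal N(0,1-r).$$

Let $\varphi_r$ be the $\mathcal N(0,r)$ density. We have $\partial_x\Gamma(r,m-\bar z)=-\int_{z_-}^{z_+}\varphi_r'(y-m)\,dy$ and $\ell/\varepsilon\to1/\varphi(z)$. For each $r>0$, bounded convergence gives
$$g_\varepsilon(r)\to g(r):=\frac{\mathbb E[\,|z-M|\,\varphi_r(z-M)]}{r\,\varphi(z)}=\mathbb E\Big|z+\sqrt{\tfrac{1-r}{r}}\,N\Big|.$$
The last equality follows from Bayes' rule and (A.2). By Fatou's lemma,
$$\liminf_{\varepsilon\to0}\ \inf_Kw_K(\varepsilon)\ge w_\infty.\tag{A.6}$$

*Necessary number of visits.* If $w_K(\varepsilon)\le\omega$, then some schedule has $w\le\omega+1$. By (A.4),
$$\log^*(1/\varepsilon)\le K+1+\log^*(2b/r_0),$$
where $b$ does not depend on $\varepsilon$ or $K$.

*Sufficient number of visits.* Fix an integer $n$. Fix $\delta<\min(r_0,1/64)$ small enough that $\exp(-r^{-1/2})\le r/2$ for all $r\le\delta$, and let $\varepsilon^2<\delta$. Use $n$ equal steps of variance $s^2=(r_0-\delta)/n$ to reach $r_n=\delta$. Then set
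$$r_{j+1}=\exp(-r_j^{-1/2}),\qquad j\ge n,$$
and stop at the first $K$ with $r_K\le\varepsilon^2$.

For $j\ge n$, the numbers $x_j=r_j^{-1/2}/4$ are at least 2 and satisfy $x_{j+1}=e^{2x_j}/4\ge e^{x_j}$. Hence $K\le n+\log^*(1/\varepsilon)$.

For $n\le j<K$, Lemma 4.1 gives
$$s_{j+1}c_{j+1}\le\sqrt{r_j}\,(r_j^{-1/4}+C)\le Cr_j^{1/4}.$$
These terms sum to at most $C\delta^{1/4}$. The final term of (1) is at most $C\varepsilon$.

For $j\le n$, put $\pi_j(m)=\Gamma(r_j,m-\bar z)/\varepsilon$. Since $r_j\ge\delta$, we have $|\pi_j''|\le C_\delta$ uniformly in $\varepsilon$. Under the maximizing coupling,
$$c_j=\mathbb E\big[N_j(1)\,\pi_j(M_{j-1}+sN_j(0))\big].$$
Expand $\pi_j$ around $M_{j-1}$. The constant term contributes zero. For the other terms, use $|\mathbb E[N_j(1)N_j(0)\mid\mathcal H_{j-1}]|\le1$ and $\mathbb E[|N_j(1)|N_j(0)^2]\le\sqrt3$. This gives
$$c_j\le s\,\mathbb E|\pi_j'(M_{j-1})|+C_\delta s^2\le s\,g_\varepsilon(r_j)+2C_\delta s^2,$$
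where the second step replaces $M_{j-1}$ by $M_j$. Since $ns^3\le n^{-1/2}$,
$$\limsup_{\varepsilon\to0}w\le s^2\sum_{j=1}^ng(r_j)+2C_\delta n^{-1/2}+C\delta^{1/4}.$$

The first term is a Riemann sum for $\int_\delta^{r_0}g\le w_\infty$. Choose $\delta$ small and then $n$ large, so that the right side is below $\omega$. This proves part 2 and, with (A.6), part 1.

*Closed forms.* Differentiation in $a$ shows that $\mathbb E|z+aN|=|z|+2\int_0^a\varphi(z/u)\,du$. For $r_0=1$, Fubini's theorem and the substitution $v=1/u$ give
$$w_\infty=|z|+2\int_0^\infty\frac{\varphi(zv)}{1+v^2}\,dv.$$
The stated formula now follows from
$$\int_0^\infty\frac{e^{-z^2(1+v^2)/2}}{1+v^2}\,dv=\pi\{1-\Phi(|z|)\}.$$
To check this identity, note that both sides are continuous and even, vanish at infinity, and have the same derivative for $z>0$.

For $z=0$, we have $w_\infty=\sqrt{2/\pi}\int_0^{r_0}\sqrt{(1-r)/r}\,dr$. The substitution $r=\sin^2u$ completes the proof. ∎

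### A.6 Proof of Theorem 4.3

Take any coupling under continuous monitoring. Put
$$U_s=Z_s(0)-\bar z,\qquad V_s=x+\ell/2-Z_s(1),\qquad D_s=\max(U_s,-U_s,V_s)\ge0.$$

For continuous semimartingales $\alpha$ and $\beta$, Tanaka's formula gives
$$d\max(\alpha,\beta)=1_{\{\alpha>\beta\}}\,d\alpha+1_{\{\alpha\le\beta\}}\,d\beta+\tfrac12\,dL^0(\alpha-\beta),$$
where $L^0$ is local time at zero. Apply this twice and use Lévy's characterization. We obtain $D=D_0+\widetilde W+\Lambda$, where $\widetilde W$ is a Brownian motion and $\Lambda$ is continuous and nondecreasing. For $s<r_0$, Itô's formula then yields
$$\mathbb E\,\Gamma(r_0-s,D_s)=\mathbb E\,\Gamma(r_0,D_0)+\mathbb E\int_0^s\partial_x\Gamma(r_0-u,D_u)\,d\Lambda_u.\tag{A.7}$$
The last term is nonpositive because $D\ge0$.

We have $\Pr(D_{r_0}=\ell/2)=0$. By bounded convergence, as $s\uparrow r_0$ the left side of (A.7) tends to
$$\Pr(D_{r_0}<\ell/2)=\Pr\{Z(1)>x,\,B\}.$$
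If $x\ge z_-$, then $x+\ell/2\ge\bar z$, so
$$D_0=\max\big(|A-\bar z|,\ |A-x-\ell/2|\big).$$
Thus $\Gamma(r_0,D_0)$ is exactly the minimum in (2). This proves the inequality.

For equality, use the coupling (A.5), which does not depend on $x$. Let $L$ be the local time of $U$ at zero. Tanaka's formula gives
$$|U_s|=|U_0|+\int_0^s\operatorname{sgn}(U_u)\,dW_u+L_s,$$
and therefore $V_s=V_0-|U_0|+|U_s|-L_s$. With $k_0=(V_0-|U_0|)_+$, it follows that
$$D_s=|U_s|+(k_0-L_s)_+,\qquad \Lambda_s=(L_s-k_0)_+.$$

Hence $\Lambda$ increases only when $U=0$ and $L\ge k_0$. At those times $D=0$, and $\partial_x\Gamma(r,0)=0$. The last term of (A.7) vanishes, so equality holds in (2). Appendix A.5 showed that (A.5) induces an admissible coupling for every finite schedule. ∎
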